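# Interactive Recommendation Below the Logarithmic Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of $n$ players has an unknown binary grade for each of $m\ge n$ objects. In one round, every player may probe one of its own grades and post it on a billboard. Alon, Awerbuch, Azar and Patt-Shamir showed that a community of $\Omega(n)$ players can reconstruct its grades with error proportional to its diameter. Their algorithm works for arbitrary preferences and takes $(m/n)\,\mathrm{polylog}\,n$ rounds.

We determine the round complexity of this task at every confidence level. If each player may fail with probability $\delta$, then, up to the trivial cap of $m$, the complexity is
$$\Theta\left(\frac mn\left(\frac{\log m}{\log\left(2+\frac mn\log m\right)}+\log\frac1\delta\right)\right).$$
The upper bound has stretch $1+\varepsilon$ and needs no knowledge of the diameter. The lower bound holds for every finite stretch. For constant $\delta$ the complexity is thus $\Theta(\log n/\log\log n)$ when $m=n$. When $m\ge n^{1+\Omega(1)}$ it is $\Theta(m/n)$, which is what the community would pay if its members knew each other. For $m=\Theta(n)$ we also show that all players can succeed together, with high probability, in $O(\log n)$ rounds grouped into a constant number of non-adaptive stages.

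## 1 Introduction

Users with similar taste can divide the work of exploring a catalogue. If $\alpha n$ users agree on $m$ objects and know that they agree, each needs to try only $m/(\alpha n)$ objects. In a recommendation system, users do not know who agrees with them, and the agreement is only approximate. We call the factor by which this increases the work the *overhead*.

Alon, Awerbuch, Azar and Patt-Shamir [1] proved that, for constant $\alpha$, polylogarithmic overhead suffices without any assumption on the preferences. A logarithmic overhead looks like the natural limit. If an object is tried by $o(\log m)$ random users, there is a noticeable chance that none of them is in the community, and some of the $m$ objects will be missed in this way.

We show that this limit can be passed. A missed object does harm only if many outsiders disagree with the community on it, and such an object is much more likely to expose the disagreement than to hide it. Each exposed disagreement can be used to separate outsiders from the community. This idea leads to the optimal overhead.

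### 1.1 Problem Statement and Results

**Statement of the problem.** There are $n\ge2$ players and $m\ge n$ objects (for $m<n$, add dummy objects). Player $p$ has an unknown vector $v(p)\in\{0,1\}^m$, fixed in advance and otherwise arbitrary. In a *round*, each player may probe one coordinate of its own vector and post the result. As in [1], random choices can be made public. At the end, $p$ outputs a vector $w(p)$. A *stage* is a block of consecutive rounds whose probes are all determined before the block begins.

**Evaluating the algorithms.** Write $\mathrm{dist}$ for Hamming distance and $D(P^*)$ for the diameter of the vectors of a set $P^*$ of players. The *stretch* of $p\in P^*$ is $\mathrm{dist}(w(p),v(p))/D(P^*)$. When $D(P^*)=0$, finite stretch means exact recovery. For $\alpha\in[1/n,1]$, put $s=\lceil\alpha n\rceil$ and
$$d_p=\min_{|Q|=s}\ \frac1s\sum_{q\in Q}\mathrm{dist}(v(p),v(q)).$$
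Then $d_p\le D(P^*)$ for every set $P^*\ni p$ of at least $\alpha n$ players. So an error of $(1+\varepsilon)d_p$ gives stretch $1+\varepsilon$ with respect to all such sets. Logarithms are natural, and we write
$$\lambda=\frac{\log m}{\log\left(2+\frac mn\log m\right)} .$$

**Theorem 1.1 (Main result).** *Fix $\varepsilon>0$. Given $\alpha$ and $0<\delta\le1/4$, there is a distributed algorithm that always stops within*
$$O\left(\frac m{\alpha n}\left(\lambda+\log\frac1{\alpha\delta}\right)\right)$$
*rounds, such that for every input and every player $p$,*
$$\Pr\big[\mathrm{dist}(w(p),v(p))\le(1+\varepsilon)d_p\big]\ge1-\delta .$$
*The same guarantee can be achieved in $O(\frac m{\alpha n}\log\frac m\delta)$ rounds that form $O(1/\alpha)$ stages.*

**Theorem 1.2 (Lower bound).** *Let $\alpha n\le n/2$ be a positive integer, let $0<\delta\le1/4$, and put $\tau=m/(\alpha n)$. Suppose that, on every input, each player whose vector is shared by at least $\alpha n$ players recovers it with probability at least $1-\delta$. Then the number of rounds is*
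$$\Omega\left(\min\left\{m,\ \tau\left(\frac{\log m}{\log(2+\tau\log m)}+\log\frac1\delta\right)\right\}\right).$$

The main theorem of [1] concerns constant $\alpha$. For constant $\alpha\le1/2$, our two bounds match for all $m$, $n$ and $\delta$, since $m$ rounds always suffice. For constant $\alpha$, Theorem 1.1 has the following consequences.

- **Sublogarithmic time.** If $m=\Theta(n)$, then $O(\log n/\log\log n)$ rounds give stretch $1+\varepsilon$, with failure probability $e^{-\log n/\log\log n}$ per player.
- **Constant overhead.** If $m\ge n^{1+c}$ for a constant $c>0$, then $\lambda=O(1)$. For constant $\delta$, $O(m/n)$ rounds suffice.
- **Constant adaptivity.** If $m=\Theta(n)$, take $\delta=n^{-2}$. With probability $1-1/n$, *all* players have stretch $1+\varepsilon$ after $O(\log n)$ rounds in $O(1)$ stages. This strengthens Theorem 1.1 of [1] under its own success criterion.

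The first two statements bound the failure probability of each player separately. For sublogarithmic time this cannot be avoided (Proposition 6.3). However, players with equal vectors produce equal outputs in our algorithm, so a community of diameter zero succeeds as a whole.

The bounds also match for every $\alpha\le1/2$ when $\delta\le1/m$, and for every $\delta$ when $m=\Theta(n)$ and $2\le1/\alpha\le\mathrm{polylog}\,n$. We do not determine the optimal dependence on $\alpha$ in general, and we have not optimized the dependence on $\varepsilon$.

**Our techniques and paper organization.** Section 2 reviews earlier work, and Section 3 gives the parameters and two small procedures. Algorithm Sieve, in Section 4, splits the players whenever a small sample exposes a disagreement. The key step is Lemma 4.3, which charges the probability of *undetected* disagreements to a bounded potential. Sieve labels almost every object, but leaves some open. Algorithm Forest, in Section 5, settles the open objects and reaches stretch $1+\varepsilon$. Its independent trials share a single poll, which is why $\lambda$ and $\log(1/\delta)$ add rather than multiply. Section 6 proves the lower bounds.

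## 2 Related work

**Interactive model.** The model is due to Drineas, Kerenidis and Raghavan [5]. Awerbuch et al. [3] obtained logarithmic overhead for communities of identical players. For a known diameter $D$, Theorem 5.4 of [1] gives error $O(D/\alpha)$ in $O(\lceil m/n\rceil\alpha^{-2}\log^{7/2}n)$ rounds. An unknown $D$ costs another logarithmic factor.

The closest later results are those of Gilbert et al. [7] and of Nisgav and Patt-Shamir [12]. The former obtain constant stretch with polylogarithmic overhead while tolerating some dishonest players, whom we do not consider. The latter improve the probe complexity of reconstruction. To our knowledge, all published bounds have at least logarithmic overhead, even for $D=0$. Related problems include classifying the users [11] and handling non-binary grades [4].

**Crowdsourcing and active learning.** Steinhardt, Valiant and Charikar [14] and Meister and Valiant [10] recover information from a reliable minority, with a workload per participant that is independent of the problem size. Their error is a fixed fraction of the total, whereas ours must vanish with $d_p$.

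Several of our ingredients have precedents. Querying where a committee disagrees goes back to Seung, Opper and Sompolinsky [13]. Awasthi et al. [2] use contested examples to prune a crowd at most $O(1/\alpha)$ times. Turning a bound on the number of updates into an error bound is an online-to-batch argument [9]. Finding neighbors on a sample of objects, and then sharing the work with them, is used in [7]. Our selection procedure combines the pairwise test of RSelect [1] with a knockout tournament of increasing precision, as in Feige et al. [6]. Lemma 6.2 adapts the familiar fact that reading many noisy bits requires repetition (see [6]).

## 3 The High-Level Algorithm and Basic Building Blocks

**Parameters and notation.** Assume $\varepsilon\le1/12$. We prove an error bound of $(1+13\varepsilon)d_p$ and rescale $\varepsilon$ at the end. The algorithm has one more parameter, $0<\theta\le2^{-7}$. Set
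$$b=\frac{\varepsilon s}{40},\qquad K=\frac nb,\qquad \ell=\left\lceil C\log\frac K\delta\right\rceil,$$
$$a=\ell+\left\lceil\frac{4\log m}{\log(1/\theta)}\right\rceil,\qquad H=\left\lceil\frac{aK}4\right\rceil,\qquad \Gamma=\left\lceil\frac1\delta\right\rceil,$$
where $C$ is a large absolute constant. Note that
$$\frac{40}\varepsilon\le K\le\frac{40}{\varepsilon\alpha},\qquad \theta^{a/2}\le\theta^{\ell/2}m^{-2}. \tag{1}$$
We may assume $H\le n$. Otherwise, probing everything takes one stage and $m=O(aKm/n)$ rounds.

The *mass* of a set $W$ of players is $|W|/b$, so the total mass is $K$. A set is *large* if its mass is at least $40$, that is, if it has at least $\varepsilon s$ players. An object $j$ divides a set $R$ into two *sides*, according to the players' grades for $j$. To *split* $R$ by $j$, its members probe $j$, and $R$ is replaced by its two sides.

A probability is *negligible* if it is at most $(K/\delta)^{O(1)}e^{-\Omega(\ell)}$, where the implied constants are absolute and do not depend on $C$. For $C$ large enough, any fixed number of negligible probabilities sum to at most $\delta/2$. The algorithm may *abort*, in which case all players output the zero vector.

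We use Chernoff bounds, which also hold for sampling without replacement [8]. We also use Bernstein's inequality: if $X$ is a sum of independent variables in $[0,B]$ and $\mathbb EX\le\mu$, then
$$\Pr[X\ge\mathbb EX+y]\le\exp\left(-\frac{y^2}{2B(\mu+y/3)}\right). \tag{2}$$

**The main algorithm.** Figure 1 gives the outline. All coins are public, and ties are broken by a fixed rule.

> 1. Run Sieve (Section 4).
> 2. Run Forest (Section 5). Each player obtains $O(K)$ candidate vectors.
> 3. Each player applies Knockout to its candidates and outputs the winner.
>
> *Figure 1: The main algorithm.*

### 3.1 Sampling players: Algorithm Poll

A *panel* is a list of $H$ seats, each occupied by a player. A *random panel* is drawn uniformly, either with or without replacement.

**Lemma 3.1.** *Fix a set $W$ of players and draw a random panel.*

*(a) If $W$ has mass $x\le1$, it holds at least $2a$ seats with probability at most $4^{-a}x^{2a}$.*

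*(b) If $W$ is large, it holds fewer than $4a$ seats with probability at most $4^{-a}$.*

**Proof.** Since $H\le aK/3$, the probability in (a) is at most $\binom H{2a}(x/K)^{2a}\le(ex/6)^{2a}\le(x/2)^{2a}$. In (b) the expected number of seats is at least $10a$, so the Chernoff bound gives $e^{-1.8a}\le4^{-a}$. ∎

Algorithm Poll draws an independent random panel, with replacement, for each object. A player with more than $L'=\lceil6mH/n\rceil$ seats in total *declines* and probes nothing. Every other player probes the objects on whose panels it sits, and casts one vote per seat for its grade. An object is *spoiled* if someone on its panel declines.

**Lemma 3.2.** *Poll takes one stage and $O(aKm/n)$ rounds. Each object is spoiled with probability at most $4^{-a}$.*

**Proof.** No player makes more than $L'$ probes. The occupant of a given seat declines with probability at most $\binom{mH}{L'}n^{-L'}\le(e/6)^{L'}\le2^{-6H}$. A union bound over the seats gives $H2^{-6H}\le4^{-a}$. ∎

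### 3.2 Choosing a candidate: Algorithm Knockout

Player $p$ has $M$ candidate vectors. At level $i=1,2,\dots$ it pairs up the surviving candidates, giving one a bye if necessary, until only one is left. Put $\varepsilon_i=\varepsilon/(4i^2)$. For each pair, $p$ probes $\lceil18(i+\ell)/\varepsilon_i^2\rceil$ independent uniform coordinates on which the two vectors differ, and keeps the vector that agrees with more of the results. Equal vectors need no probes.

**Lemma 3.3.** *Knockout takes $O(M\ell/\varepsilon^2)$ rounds and $\lceil\log_2M\rceil$ stages. With probability at least $1-e^{-\ell}$, the winner's distance from $v(p)$ is at most $1+\varepsilon$ times that of the best candidate.*

**Proof.** Level $i$ has $O(M/2^i)$ pairs, which gives the cost. Let $x$ be the best survivor entering level $i$. Suppose its opponent $y$ satisfies $\mathrm{dist}(y,v(p))>(1+\varepsilon_i)\,\mathrm{dist}(x,v(p))$. This inequality remains true after we remove the coordinates on which $x$ and $y$ agree. Hence $x$ is right on at least a fraction $\frac{1+\varepsilon_i}{2+\varepsilon_i}\ge\frac12+\frac{\varepsilon_i}6$ of the remaining coordinates. By Hoeffding's inequality, $y$ wins with probability at most $e^{-i-\ell}$. Finally, $\sum_ie^{-i-\ell}\le e^{-\ell}$ and $\prod_i(1+\varepsilon_i)\le1+\varepsilon$. ∎

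## 4 Algorithm Sieve

Sieve builds a sequence of finer and finer partitions $\mathcal A_1,\mathcal A_2,\dots$ of the players. It then gives each object a label in $\{0,1,\star\}$ for each large cell. The label $\star$ means that the cell is visibly divided on the object.

> 1. Draw independent uniform objects $j_1,\dots,j_m$. For $t=1,\dots,m$, each player that has not retired receives an independent $\mathrm{Poisson}(4a/b)$ number of *ballots* for time $t$. A player *retires* once it has received ballots at $L=\lceil24am/b+1/\theta\rceil$ different times. Abort if the retired players have mass more than $\theta/2$. Each player with ballots for time $t$ probes $j_t$ and casts them for its grade.
> 2. Let $\mathcal A_1$ have a single cell containing all players. For $t=1,\dots,m$, obtain $\mathcal A_{t+1}$ from $\mathcal A_t$ by splitting by $j_t$ every cell in which *both* values received at least $a$ ballots for time $t$. Abort if a cell of mass less than $\theta$ appears. The cells of $\mathcal A_1,\dots,\mathcal A_m$ are the *sieve cells*.
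> 3. Cut $\lfloor n/H\rfloor$ disjoint panels from a random ordering of the players. A panel is *valid* if it has at least $4a$ members in every large sieve cell. Abort if fewer than half of the panels are valid. Deal the objects cyclically to the valid panels, starting at a uniformly random one. The members of each panel probe its objects.
> 4. Let $R$ be a large sieve cell and $j$ an object. Among the members of $j$'s panel that lie in $R$, some grade occurs at least $2a$ times. If only one grade does, let $u(R,j)$ be that grade. Otherwise let $u(R,j)=\star$.
>
> *Figure 2: Algorithm Sieve.*

### 4.1 Analysis of Sieve

**Lemma 4.1.** *Sieve takes $O(aKm/n+K/\theta)$ rounds and $O(K/\theta)$ stages. It aborts with negligible probability.*

**Proof.** Step 1 is one stage of at most $L$ rounds. In Step 2, the next time at which a split occurs can be computed from the billboard. There are at most $K/\theta$ such times, and each costs one round. Step 3 is one stage of at most $\lceil4mH/n\rceil$ rounds.

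A player retires with probability at most $\binom mL(4a/b)^L\le2^{-L}\le\theta2^{-a}$. By Markov's inequality, Step 1 aborts with probability at most $2K2^{-a}$.

Until Step 2 aborts, there are at most $K/\theta$ cells. Given the past, a side of mass less than $\theta$ receives at least $a$ ballots with probability at most $(4a\theta)^a/a!\le(4e\theta)^a\le\theta^{a/2}$. So Step 2 aborts with probability at most $2m(K/\theta)\theta^{a/2}$, which is negligible by (1).

The inclusion-minimal large sieve cells are disjoint, so there are at most $K$ of them. By Lemma 3.1(b), a panel is invalid with probability at most $K4^{-a}$. Thus Step 3 aborts with probability at most $2K4^{-a}$. ∎

If $j$ divides $R$ into sides of masses $x$ and $y$, define
$$\psi(R,j)=\min(1,x)\cdot\min(1,y).$$
This quantity cannot increase when $R$ shrinks. There may be as many as $K/\theta$ splits, but their total $\psi$-value is bounded independently of $\theta$.

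**Lemma 4.2.** *In any sequence of splits that starts from the set of all players, the values $\psi(R,j)$ of the splits sum to at most $2K$.*

**Proof.** Give a cell of mass $x$ the potential $F(x)=\int_0^x\min(z,2)\,dz$. The total potential is nonnegative and starts at $F(K)\le2K$. A split into masses $x$ and $y$ lowers it by
$$F(x+y)-F(x)-F(y)=\int_0^x\big(\min(z+y,2)-\min(z,2)\big)\,dz .$$
The integrand is nonnegative, and it is at least $\min(1,y)$ for $z\le1$. ∎

The next quantity will bound both the number of wrong labels and the number of stars. Let
$$\Phi_t=\sum_{j=1}^m\ \max_{R\in\mathcal A_t}\psi(R,j)^{a+1},$$
and set $\Phi_t=0$ if Step 1 or Step 2 aborts.

**Lemma 4.3.** *We have $\sum_{t=1}^m\mathbb E\Phi_t\le9Km$. Consequently $\mathbb E\Phi_t\le9Km/t$.*

**Proof.** Consider Steps 1 and 2 with the aborts removed. Let $I_t$ indicate that the players who retired before time $t$ have mass at most $\theta/2$. Put $\psi_t=\max_{R\in\mathcal A_t}\psi(R,j_t)$. The object $j_t$ is uniform and independent of $(\mathcal A_t,I_t)$, and $I_t=1$ in every run that does not abort. Therefore $\mathbb E\Phi_t\le m\,\mathbb E[I_t\psi_t^{a+1}]$.

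Condition on $j_t$ and on everything before time $t$, and suppose $I_t=1$. If $\psi_t<\theta$, then $\psi_t^{a+1}\le1/m$ by (1).

Otherwise, let $R$ attain the maximum. Each side of $R$ has some mass $x\ge\theta$, so at least half of that side has not retired. Its number of ballots is therefore Poisson with mean at least $2ax$. A $\mathrm{Poisson}(2a)$ collection has at least $a$ points with probability at least $1/2$. If each point is kept with probability $\min(1,x)$, the first $a$ points all survive with probability $\min(1,x)^a$. Hence this side receives at least $a$ ballots with probability at least $\frac12\min(1,x)^a$.

The two sides are independent, so $R$ is split with probability at least $\psi_t^a/4$. That split contributes $\psi_t$ to the sum in Lemma 4.2. Summing over $t$ gives
$$\sum_t\mathbb E[I_t\psi_t^{a+1}]\le 1+4\cdot2K\le9K .$$
The second claim follows because $\Phi_t$ is nonincreasing in $t$. ∎

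Define the set of *open* objects
$$O_t=\{j:\ u(R,j)=\star\text{ for some large }R\in\mathcal A_t\}.$$
A star in a cell is also a star in every sieve cell containing it, so $O_1\supseteq O_2\supseteq\cdots$. Say that $j$ is *mislabeled* in a large sieve cell $R$ if $u(R,j)\in\{0,1\}$ and the side of $R$ with the opposite grade is large. If Sieve aborts, no object counts as open or mislabeled. Nothing counts as mislabeled in a cell that is not large.

**Theorem 4.4.** *(a) We have $\sum_{t=1}^m\mathbb E|O_t|\le18K^2m$ and $\mathbb E|O_t|\le18K^2m/t$.*

*(b) Fix $t$. Let $R$ be a sieve cell that is determined by Steps 1 and 2 and is contained in a cell of $\mathcal A_t$. The expected number of objects mislabeled in $R$ is at most $36K4^{-a}m/t$.*

**Proof.** Condition on Steps 1 and 2. Unless Step 3 aborts, the panel of $j$ is uniform among the valid panels, and these are at least half of all the panels. So for any property of panels, the probability that there is no abort and $j$'s panel has the property is at most twice the probability that a random panel has it.

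(a) Let $R$ be large, and let its smaller side have mass $x$. Then $\psi(R,j)=\min(1,x)$. A star requires $2a$ seats on that side, so it has probability at most $2\psi(R,j)^{a+1}$. This follows from Lemma 3.1(a) if $x<1$, and is trivial otherwise. The partition $\mathcal A_t$ has at most $K$ large cells, so $\mathbb E|O_t|\le2K\,\mathbb E\Phi_t$. Now apply Lemma 4.3.

(b) Suppose one side of $R$ is large and the other has mass $x$. The grade of the second side becomes the label only if that side holds at least $2a$ seats and the large side holds fewer than $2a$. Use Lemma 3.1(a) if $x<1$, and Lemma 3.1(b) if $x\ge1$. In both cases the probability is at most $2\cdot4^{-a}\psi(R,j)^{a+1}$. Summing over the two grades and all objects gives at most $4\cdot4^{-a}\Phi_t$. Apply Lemma 4.3 again. ∎

## 5 Algorithm Forest

With probability $1-\delta$, a player $p$ stays in one sieve cell with most of its nearest neighbors up to a time of order $\varepsilon\delta m/\max(1,d_p)$. By Theorem 4.4, very few objects are mislabeled at that time. The number of open objects, however, may still exceed $d_p$ by a factor polynomial in $K/\delta$.

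Forest handles these objects by growing $\ell$ further sequences of partitions, called *trees*. Each tree needs to keep the neighbors together only with constant probability, so it can run $\Gamma$ times longer. Accordingly, we call an object *alive at time $t$* if it belongs to $O_{\lceil t/\Gamma\rceil}$. The objects that stay contested in many trees are then sampled and probed by everyone.

> 1. Run Poll. Call the panel of object $j$ its *jury*. An object is *contested* in a set $R$ if members of $R$ cast at least $2a$ jury votes for each value.
> 2. For each $i=1,\dots,\ell$, let $\mathcal B_{i,1}$ have a single cell containing all players, and do the following for $t=1,\dots,m$.
>    - Let $X_{i,t}$ be the set of objects that are alive at time $t$ and contested in some cell of $\mathcal B_{i,t}$.
>    - Draw an independent uniform object $j_{i,t}$. If $j_{i,t}\in X_{i,t}$, split by it every cell in which it is contested, and call $(i,t)$ an *update*. Let $\mathcal B_{i,t+1}$ be the resulting partition.
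>    - Abort if a cell of mass less than $1$ appears.
> 3. Put $\sigma_j=|\{(i,t):j\in X_{i,t}\}|/(\ell m)$ and $\beta=40\ell/\varepsilon^3$. Independently make each object $j$ an *anchor* with probability $\pi_j=\min(1,\beta\sigma_j)$. Abort if there are more than $6\beta K$ anchors. All players probe all anchors.
> 4. Run Poll again, independently. Call the new panel of $j$ its *donor list*.
> 5. Each player computes its candidates as in Section 5.1.
>
> *Figure 3: Algorithm Forest.*

### 5.1 Forming the candidates

This step needs no probes. Fix a player $p$ and a time $t\in\{1,\dots,m\}$, and let $R'$ be the cell of $p$ in $\mathcal A_{\lceil t/\Gamma\rceil}$. Let $R_t$ be the smallest sieve cell containing $p$ whose mass has the same integer part as the mass of $R'$. Then $R_t\subseteq R'$ and $|R'\setminus R_t|<b$. As $t$ grows, $R_t$ changes at most $K$ times.

We define a vector $z_t$. If $R_t$ is not large, $z_t$ is zero. Otherwise its coordinates are set by the following rules.

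1. If $u(R_t,j)\ne\star$, set $z_t(j)=u(R_t,j)$.
2. If $u(R_t,j)=\star$, say that tree $i$ *supports* a value if the cell of $p$ in $\mathcal B_{i,t}$ cast at least $2a$ votes for that value in $j$'s jury. If at least $\ell/2$ trees support both values, put $j$ in a set $U_t$. Otherwise let $z_t(j)$ be the value supported by more trees.
3. For every player $q$, compute
$$\hat h(q)=\sum_{\text{anchors }j\in U_t}\frac{\mathbf 1[v_j(q)\ne v_j(p)]}{\pi_j}.$$
Let $N_t$ be the $s$ players with the smallest values of $\hat h$. For an anchor $j\in U_t$, set $z_t(j)=v_j(p)$. For any other $j\in U_t$, copy the grade of the first member of $N_t$ on $j$'s donor list. If there is no such member, or it declined, set $z_t(j)=0$.

Let $g(t)$ be the number of updates $(i,t')$ with $t'<t$. Divide $\{1,\dots,m\}$ into maximal intervals on which both $R_t$ and $\lfloor10g(t)/\ell\rfloor$ are constant. The *candidates* of $p$ are the vectors $z_t$ for which $t$ is the last point of an interval. If there is no abort, each tree has at most $K$ updates, so there are at most $11K+1$ candidates.

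### 5.2 Analysis of Forest

**Lemma 5.1.** *Forest takes $O(aKm/n+K\ell/\varepsilon^3)$ rounds and $O(K)$ stages. It aborts with negligible probability.*

**Proof.** Grow the trees in parallel, performing the next update of every tree in one stage. Step 2 then takes at most $K$ stages of at most $\ell$ rounds each. The other costs follow from Lemma 3.2 and the cap on the number of anchors.

Call a draw $j_{i,t}$ *live* if that object is alive at time $t$. By Theorem 4.4(a), the expected number of live draws is
$$\frac\ell m\sum_{t=1}^m\mathbb E|O_{\lceil t/\Gamma\rceil}|\le18\ell\Gamma K^2 .$$
The juries are independent of Sieve and of the draws. By Lemma 3.2, the probability that some live draw is spoiled is therefore negligible. Outside this event, the trees coincide with those of an ideal process in which nobody declines.

In the ideal process, an object can cause an update only the first time a given tree draws it. Indeed, afterwards it is either no longer alive or contested in no cell, and both properties persist. At that first draw, the tree's partition is independent of the object's jury. Before an abort there are at most $K$ cells. By Lemma 3.1(a), such a draw creates a cell of mass less than $1$ with probability at most $2K4^{-a}$. Multiplying by the expected number of live draws shows that Step 2 aborts with negligible probability.

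For Step 3, return to the actual process. Condition on Sieve and the juries, and grow the trees one after another with the abort removed. Let $\xi_{i,t}$ indicate an update, and let $x_{i,t}=|X_{i,t}|/m$ be its probability given the past. Then
$$\mathbb E\big[e^{x_{i,t}/2-\xi_{i,t}}\mid\text{past}\big]=e^{x_{i,t}/2}\big(1-(1-e^{-1})x_{i,t}\big)\le1 .$$
Apply Markov's inequality to the product of these variables. With probability at least $1-e^{-\ell}$, we get $\sum x_{i,t}\le2\sum\xi_{i,t}+2\ell$. If this holds and Step 2 does not abort, then
$$\sum_j\sigma_j=\frac1\ell\sum_{i,t}x_{i,t}\le2K+2\le3K .$$
The expected number of anchors is then at most $3\beta K$, and Step 3 aborts with probability at most $e^{-\beta K}$. ∎

For the rest of this section, fix $p$ and a set $Q$ of $s$ players attaining $d=d_p$. Let $f_j$ be the fraction of $Q$ that disagrees with $p$ on $j$, so that $\sum_jf_j=d$. Put
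$$\bar d=\max(d,1),\qquad t_0=\left\lceil\frac{\varepsilon m}{20\bar d}\right\rceil,\qquad r=\lceil t_0/\Gamma\rceil .$$
Let $t_1$ be the last point of the interval containing $t_0$. We show that the candidate $z=z_{t_1}$ is accurate. Write
$$R=R_{t_1}=R_{t_0},\qquad U=U_{t_1},\qquad N=N_{t_1},\qquad d_U=\sum_{j\in U}f_j .$$
If $R$ is not large, take $U=\emptyset$ and $N=Q$.

The order in which these objects are determined matters. The cell $R$ depends only on Steps 1 and 2 of Sieve. The time $t_1$ and the set $U$ are fixed before the anchors are drawn. The set $N$ is fixed before the donor lists are drawn. In the next three lemmas, an exceptional probability is the probability that there is no abort and the conclusion fails.

Let $Q_i$ be the set of members of $Q$ that agree with $p$ on all of $j_{i,1},\dots,j_{i,t_0-1}$. This set lies in the cell of $p$ in $\mathcal B_{i,t_0}$, and it is independent of Sieve and of the juries. Call tree $i$ *good* if $|Q\setminus Q_i|\le\varepsilon s$.

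**Lemma 5.2.** *Except with probability $\delta/20+e^{-\ell/60}$, we have $|Q\setminus R|\le2\varepsilon s$, and at least $0.9\ell$ trees are good.*

**Proof.** A uniform object separates $sd/m$ members of $Q$ from $p$ in expectation. Hence $\mathbb E|Q\setminus Q_i|\le(t_0-1)sd/m\le\varepsilon s/20$. So the trees are good independently, each with probability at least $19/20$. The Chernoff bound gives the second claim.

Similarly, since $r-1\le(t_0-1)/\Gamma$, the objects $j_1,\dots,j_{r-1}$ separate more than $\varepsilon s$ members of $Q$ from $p$ with probability at most $1/(20\Gamma)\le\delta/20$. Passing from the cell of $p$ in $\mathcal A_r$ to $R$ loses fewer than $b\le\varepsilon s$ further players. ∎

Call an object $j$ *unlucky* if it is mislabeled in $R$, or if $j\in O_r$ and one of the following holds:

- $j$ is spoiled in either poll;
- for some $i$, the members of $Q_i$ that agree with $p$ on $j$ form a large set, but hold fewer than $2a$ seats on $j$'s jury;
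- the donor list of $j$ contains no member of $N$.

**Lemma 5.3.** *Except with negligible probability, at most $\varepsilon d$ objects are unlucky.*

**Proof.** Given the run of Sieve, Lemmas 3.2 and 3.1(b) bound the probabilities of the three listed events by $2\cdot4^{-a}$, $\ell4^{-a}$ and $4^{-a}$, respectively. By Theorem 4.4, the expected number of unlucky objects is at most
$$\big(36K+18(\ell+3)K^2\big)\,4^{-a}\,\frac mr .$$
Here $m/r\le20\Gamma\bar d/\varepsilon$. By Markov's inequality, there are fewer than $\varepsilon\bar d$ unlucky objects except with negligible probability. If $d\ge1$, this is the claim. If $d<1$, their number is an integer smaller than $1$, so it is zero. ∎

**Lemma 5.4.** *Except with negligible probability, $z$ errs on at most $d_U+6\varepsilon d$ objects of $U$ that are not unlucky.*

**Proof.** Condition on everything before the anchors are drawn, and let $j\in U$. Since $u(R_{t_1},j)=\star$, the object $j$ is alive at all times up to $t_1$. In particular, $j\in O_r$. In at least $\ell/2$ trees, $j$ is contested in the cell of $p$ at time $t_1$, and hence at all earlier times. Thus $\sigma_j\ge t_1/(2m)\ge\varepsilon/(40\bar d)$, and
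$$\pi_j\ge\min(1,1/B),\qquad\text{where }B=\varepsilon^2\bar d/\ell .$$
If $B\le1$, every object of $U$ is an anchor and $z$ has no errors on $U$. So assume $B>1$. Then $\bar d=d$ and $\varepsilon^2d>\ell$.

*The set $N$ is nearly as close to $p$ as $Q$ is.* Let $h(q)$ be the distance between $v(q)$ and $v(p)$ on $U$. The average of $\hat h$ over $Q$ is a sum of independent variables in $[0,B]$, one for each object of $U$, and its mean is $d_U\le d$. By (2), except with probability $e^{-\ell/3}$,
$$\frac1s\sum_{q\in Q}\hat h(q)\le d_U+\varepsilon d. \tag{3}$$

Each $\hat h(q)$ is also a sum of independent variables in $[0,B]$, with mean $h(q)$. By convexity,
$$\mathbb E\,e^{-\varepsilon\hat h(q)/B}\le e^{-(1-e^{-\varepsilon})h(q)/B}\le e^{-\varepsilon(1-\varepsilon)h(q)/B}.$$
So $Y_q=(1-\varepsilon)h(q)-\hat h(q)$ satisfies $\Pr[Y_q\ge y]\le e^{-\varepsilon y/B}$. Integrating this tail gives $\mathbb E(Y_q-\varepsilon d)_+\le(\varepsilon d/\ell)e^{-\ell}$. By Markov's inequality, except with probability $(n/s)e^{-\ell}\le Ke^{-\ell}$,
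$$\sum_{\text{all }q}(Y_q-\varepsilon d)_+\le\varepsilon ds. \tag{4}$$

By (3), (4) and the choice of $N$,
$$\frac{1-\varepsilon}s\sum_{q\in N}h(q)\le\frac1s\sum_{q\in N}\hat h(q)+2\varepsilon d\le d_U+3\varepsilon d .$$
Hence the average of $h$ over $N$ is at most $d_U+5\varepsilon d\le2d$.

*Copying achieves this average.* Now condition on the anchors as well. For the analysis, extend each donor list to an infinite sequence of independent uniform players. The first member of $N$ on each list is uniform in $N$, independently for different objects. The number of objects of $U$ on which this member disagrees with $p$ therefore has mean $\frac1s\sum_{q\in N}h(q)$. By (2), it exceeds its mean by more than $\varepsilon d$ with probability at most $e^{-\varepsilon^2d/5}\le e^{-\ell/5}$. On an object of $U$ that is not unlucky, $z$ uses either this member's grade or $p$'s own. ∎

We can now state the properties of the main algorithm.

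**Theorem 5.5.** *The algorithm of Figure 1 takes*
$$O\left(\frac{aKm}n+\frac K\theta+\frac{K\ell}{\varepsilon^3}\right)$$
*rounds and $O(K/\theta)$ stages. For each player $p$, with probability at least $1-\delta$, we have $\mathrm{dist}(w(p),v(p))\le(1+13\varepsilon)d_p$.*

**Proof.** The costs follow from Lemmas 3.3, 4.1 and 5.1. With probability at least $1-\delta$, there is no abort and the conclusions of Lemmas 3.3, 5.2, 5.3 and 5.4 all hold. Assume this. Then $R$ has at least $(1-2\varepsilon)s$ members, so it is large.

Let $j\notin U$ be an object that is not unlucky and has $f_j\le1-3\varepsilon$. We claim that $z(j)=v_j(p)$. At least $3\varepsilon s$ members of $Q$ agree with $p$ on $j$, and at least $\varepsilon s$ of them lie in $R$. Since $j$ is not mislabeled, $u(R,j)$ is either $v_j(p)$ or $\star$. In the first case the claim holds.

In the second case, $j\in O_r$. We have $g(t_1)-g(t_0)<\ell/10$, so at least $0.8\ell$ trees are good and satisfy $\mathcal B_{i,t_1}=\mathcal B_{i,t_0}$. In each of these trees the cell of $p$ contains $Q_i$, and at least $2\varepsilon s$ members of $Q_i$ agree with $p$ on $j$. Since $j$ is not unlucky, each of these trees supports $v_j(p)$. Since $j\notin U$, fewer than $0.5\ell$ trees support both values. So the wrong value is supported by fewer than $0.5\ell+0.2\ell<0.8\ell$ trees, and the claim follows.

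The number of objects outside $U$ with $f_j>1-3\varepsilon$ is at most $(d-d_U)/(1-3\varepsilon)\le(1+4\varepsilon)(d-d_U)$. Adding the errors on $U$ and the unlucky objects gives
$$\mathrm{dist}(z,v(p))\le(1+4\varepsilon)(d-d_U)+(d_U+6\varepsilon d)+\varepsilon d\le(1+11\varepsilon)d .$$
Knockout loses a further factor of $1+\varepsilon$, and $(1+\varepsilon)(1+11\varepsilon)\le1+13\varepsilon$. ∎

**Proof of Theorem 1.1.** Apply Theorem 5.5 with $\min(\varepsilon,1)/13$ in place of $\varepsilon$. Then $K=O(1/\alpha)$ and $\ell=O(\log\frac1{\alpha\delta})$.

For the first bound, put $y=2+\frac mn\log m$ and $\theta=2^{-7}y^{-1/2}$. Then $a=O(\ell+\lambda)$ and
$$1/\theta=O(\sqrt y)=O(y/\log y)=O\left(1+\tfrac mn\lambda\right).$$
So the number of rounds is $O(\frac m{\alpha n}(\lambda+\ell))$.

For the second bound, take $\theta=2^{-7}$. There are $O(1/\alpha)$ stages, and $a=O(\log(m/\delta))$ because $1/\alpha\le m$. ∎

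## 6 Lower bounds

The bounds in this section hold even for a centralized adaptive algorithm that makes at most $T$ probes per player. We may assume that it never repeats a probe. Let $s=\alpha n\le n/2$ and $\tau=m/s$, and fix a player $p$. Call an input *admissible* if at least $s$ players, including $p$, have the vector $v(p)$.

The term $\log(1/\delta)$ arises from a single hidden disagreement.

**Lemma 6.1.** *Let $T\le m/16$ and $\delta\le1/4$. If $w(p)=v(p)$ with probability at least $1-\delta$ on every admissible input, then $T\ge\frac\tau{16}\log\frac3{8\delta}$.*

**Proof.** On the all-zero input, $p$ outputs zero with probability at least $3/4$. Fix coins for which it does. Call an object *quiet* if, in this run, $p$ does not probe it and at most $4nT/m$ players do. At least half of the objects are quiet.

Choose a uniform object $j$, and a set $Q$ consisting of $p$ and $s-1$ other uniformly chosen players. Change the grades of $Q$ for $j$ to $1$. The new input is admissible.

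Suppose $j$ is quiet, and draw the other members of $Q$ one at a time. Each is drawn from at least $n/2$ players, so it avoids the players who probed $j$ with probability at least $1-8T/m\ge e^{-16T/m}$. If all of them do, the run is unchanged and $p$ errs. Averaging over the coins and the input gives $\delta\ge\frac34\cdot\frac12\cdot e^{-16T/\tau}$. ∎

The other term arises from outsiders who disagree with the community too rarely to be recognized. It persists even if many errors are allowed.

**Lemma 6.2.** *Let $m\ge2^{24}$ and $1\le T\le m/16$. If $\mathrm{dist}(w(p),v(p))\le\sqrt m$ with probability at least $3/4$ on every admissible input, then*
$$T\ge\frac{\tau\log m}{16\log(8T)} .$$

**Proof.** Let $v(p)=c$ be uniform in $\{0,1\}^m$. Fix a set $G$ of $2s-1$ other players, and put $\eta=1/(2T)$. Independently, each member of $G$ has vector $c$ with probability $1/2$. Otherwise its vector is obtained by flipping each bit of $c$ independently with probability $\eta$. All remaining players have the zero vector.

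This input is admissible with probability at least $1/2$. So for some fixed choice of its coins, the algorithm succeeds with probability at least $3/8$.

Condition on the transcript of probes and answers. This also fixes $w(p)$. Let $t_q$ be the number of probes of $q\in G$, and let $k_q(c)$ be the number of its answers that disagree with $c$. On vectors $c$ consistent with the probes of $p$, the posterior probability of $c$ is proportional to
$$\prod_{q\in G}\gamma(k_q(c),t_q),\qquad \gamma(k,t)=\tfrac12\mathbf 1[k=0]+\tfrac12\eta^k(1-\eta)^{t-k}.$$
Changing $k$ by one multiplies $\gamma$ by at least $\eta/4=1/(8T)$. For the change from $0$ to $1$, this holds because $\gamma(0,t)\le1$ and $(1-\eta)^T\ge1/2$. Any other increase gives the factor $\eta/(1-\eta)$, and a decrease gives a factor of at least $1$.

The players of $G$ make fewer than $2sT$ probes in total. So at least $m/4$ objects are not probed by $p$ and are probed by at most $4T/\tau$ members of $G$. Flipping $c$ on one such object multiplies its posterior probability by at least
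$$\kappa=(8T)^{-4T/\tau}.$$

Let $P_i$ be the posterior probability that $\mathrm{dist}(c,w(p))=i$. A vector at distance $i$ has at least $m/4-i$ such flips that lead to distance $i+1$. A vector at distance $i+1$ is reached by at most $i+1$ of them. Hence, for $i\le\sqrt m$,
$$P_{i+1}\ge\kappa\,\frac{m/4-i}{i+1}\,P_i\ge\frac{\kappa\sqrt m}{16}\,P_i .$$
If $\kappa\ge64/\sqrt m$, then $P_{i+1}\ge4P_i$ throughout this range. It follows that $\sum_{i\le\sqrt m}P_i\le1/3$ for every transcript, which contradicts the success probability $3/8$. So $\kappa<64/\sqrt m\le m^{-1/4}$, and the claim follows by taking logarithms. ∎

**Proof of Theorem 1.2.** We may assume $T\le m/16$. Lemma 6.1 gives $T=\Omega(\tau\log(1/\delta))$, which also settles the case $m<2^{24}$. For larger $m$, either $T\ge\tau\log m$, or $\log(8T)=O(\log(2+\tau\log m))$ and Lemma 6.2 gives the remaining term. ∎

Finally, we show that in sublogarithmic time some members of a community of positive diameter must be allowed to fail.

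**Proposition 6.3.** *Let $m=n$ and fix $\rho\ge1$. Suppose that for every input and every set $P^*$ of at least $n/3$ players, with probability at least $2/3$ all members of $P^*$ have stretch at most $\rho$. Then $T=\Omega(\log n)$.*

**Proof.** Give each player an independent uniform hidden bit. Let each of its grades equal that bit, flipped independently with probability $\eta=1/(20\rho)$. The hidden bits divide the players into two classes.

With probability $1-o(1)$, both classes have at least $n/3$ members and every player has at most $2\eta m$ flips. In that case, an output of stretch $\rho$ lies within $(4\rho+2)\eta m<m/2$ of the constant vector of its class, and so reveals the hidden bit. Thus all hidden bits are recovered with probability at least $1/3-o(1)$.

Given the transcript, the hidden bits are independent, and each takes either value with probability at least $\eta^T/2$. Hence $(1-\eta^T/2)^n\ge1/3-o(1)$, which forces $T=\Omega(\log n)$. ∎
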